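# The Weight of a Layer in Sinkhorn Relevance Propagation: Sharp Stability in Depth, with and without Skip Connections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sinkhorn Relevance Propagation (SRP) explains a prediction by the conservative flow closest, in relative entropy, to a reference read off the forward pass. All layers enter this problem at once, and we ask how much each of them weighs in the pixel map. For non-negative references on layered networks, layer $\ell$, counted from the pixels, has weight $1/(2\ell-1)$: if the log-reference changes by at most $\beta_\ell$ in layer $\ell$, the normalized map moves by at most $(\sum_\ell\beta_\ell^2/(2\ell-1))^{1/2}$, whatever the widths, weights and input. For uniform perturbations, this bound is exact in the Hellinger metric at every depth $L$. The worst-case Lipschitz constant of SRP is therefore of order $\sqrt{\log L}$, against $\sqrt L$ for Layer-wise Relevance Propagation. Skip connections of span $S\ge2$ change the optimal order to $\sqrt S\log(2L/S)$. This stability has a price. If a classifier head of bounded size and dynamic range, placed on $m$ layers, is replaced by another one reading the same units, the map changes by $O(1/m)$, or by $O(\log m/m)$ in the presence of bias nodes. Both rates are optimal and need no mixing assumption.

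## 1 Introduction

A relevance map is meant to describe a whole network, but it need not depend on all its layers to the same degree. Adebayo et al. (2018) found maps that barely change when the upper layers are randomized. For the $z^+$ rule of Layer-wise Relevance Propagation (LRP; Bach et al., 2015), Sixt et al. (2020) traced this to a product of non-negative matrices approaching rank one. Their theorem assumes that the columns of these matrices overlap. Binder et al. (2023) identified further causes in the forward pass.

Gibaru and Nyiri (2026) introduced a rule that is not a backward recursion. Their Sinkhorn Relevance Propagation (SRP) solves a single entropic problem on the whole computational graph. They show on a two-layer example that it balances the layers, and that it changes when a hidden unit is rescaled. On VGG-16 they observe that its maps are dominated by low-level structure and hardly depend on the class. This raises a question that they do not address: *how much does each layer weigh in the Sinkhorn map?*

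Their example suggests an answer. On parallel chains of length $L$, the relevance of a chain is proportional to the geometric mean of its references, so every layer has exponent $1/L$. We show that this is misleading. The lower layers can count far more than the upper ones, and the total sensitivity is unbounded in the depth. The table gives the largest ratio between the $\ell^1$ change of the normalized map and the sup-norm change of the log-reference, up to absolute constants.

| Networks of depth $L$ | SRP | LRP |
|---|---|---|
| layered | $\sqrt{\log(2L)}$ | $\sqrt L$ |
| edges of span at most $S$, with $2\le S\le L$ | $\sqrt S\,\log(2L/S)$ | $\sqrt L$ |

The closest work on the optimization side is that of Rebeschini and Tatikonda (2019). They express the derivative of a convex minimum-cost flow through a graph Laplacian, and deduce decay of sensitivity from a spectral gap. We start from the same linearization but make no spectral assumption. We use instead a feature of the entropic cost: the conductances of the linearized problem are the relevance flow itself, so that the layer index is harmonic at every hidden node. This leads to a discrete form of the Littlewood–Paley identity (Garnett, 1981, Chapter VI). The resulting sum $\sum\beta_\ell^2/(2\ell-1)$ is an analogue of the square Dini condition of Fabes, Jerison and Kenig (1984) for elliptic measure.

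Section 2 recalls SRP and computes its derivative. Section 3 treats layered networks and determines how large a rescaling of the hidden units must be to change the map. Section 4 treats skip connections. Section 5 allows the top layers to be replaced altogether, which covers a change of the class explained. Section 6 concludes, and the proofs are in the appendices.

## 2 Sinkhorn flows and their perturbations

We first isolate the weighted graph on which SRP depends (Section 2.1), then write the derivative of the map in terms of harmonic functions (Section 2.2).

### 2.1 Setting

Fix a network, an input, an output $o$, a mass $y>0$ to be explained and a non-negative reference. The default choice is $y=x_o$ with the reference $z^+_{u,v}=(w_{u,v}x_u)^+$. SRP uses only the edges that lie on a path of positive reference from an input to $o$. We keep these edges and divide the reference and the flow by $y$.

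**Definition 2.1.** A *relevance graph* is a finite directed acyclic graph $G=(V,E)$ with a single sink $o$, together with a reference $\rho\in(0,\infty)^E$. Its sources form the set $\mathcal I=\mathcal P\sqcup\mathcal B$ of *pixels* and *bias nodes*. The other nodes, except $o$, are *hidden*.

The graph has *depth* $L$ and *span* at most $S$ if there is a rank function $\ell:V\to\{0,\dots,L\}$ with $\ell=0$ on $\mathcal P$, $\ell_o=L$, and $1\le\ell_v-\ell_u\le S$ for every edge $(u,v)$. It is *layered* if $S=1$. An edge $e=(u,v)$ belongs to *layer* $\ell_e:=\ell_v$.

Bias nodes may occur at any rank. Every relevance graph without bias nodes is the $z^+$ graph of a ReLU network: give the pixels the value $1$, and set $x_v=\sum_u\rho_{u,v}$ and $w_{u,v}=\rho_{u,v}/x_u$.

For $g\in\mathbb R^V$ and $e=(u,v)$, write $\nabla_eg=g_v-g_u$ and $\bar g_e=(g_u+g_v)/2$. A flow $\sigma\in\mathbb R^E$ is *conservative* if inflow equals outflow at every hidden node. Its *mass* $M(\sigma)$ is its inflow at $o$, and $\sigma_u$ denotes its outflow at $u$. For a conservative flow, summation by parts gives

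$$
\sum_e\sigma_e\nabla_eg=M(\sigma)\,g_o-\sum_{i\in\mathcal I}\sigma_ig_i. \tag{1}
$$

A *unit flow* is a non-negative conservative flow of mass $1$. It is the vector of edge probabilities of a random path from $\mathcal I$ to $o$, so each layer carries mass at most $1$.

We use one result of Gibaru and Nyiri (2026, Theorem 3.6(i)–(iii)). The function $\sum_e(\pi_e\log(\pi_e/\rho_e)-\pi_e+\rho_e)$ has a unique minimizer $\pi$ among unit flows, and $\pi$ is the only unit flow of the form

$$
\pi_e=\rho_e\exp(\nabla_e\nu),\qquad \nu=0\ \text{ on }\mathcal I. \tag{2}
$$

The *Sinkhorn map* is $\mu(\rho)=(\pi_i)_{i\in\mathcal P}$.

If $\rho$ is itself a unit flow, (2) gives $\pi=\rho$. On a layered graph without bias nodes, multiplying the reference of a whole layer by a constant changes only $\nu$, so the normalized map does not depend on $y$. On other graphs it may depend on $y$, and our hypotheses always concern the reference divided by $y$.

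### 2.2 The derivative of the map

**Definition 2.2.** A function $h\in\mathbb R^V$ is *harmonic* if the flow $\pi\nabla h$ is conservative of mass $0$, or equivalently if

$$
\sum_e\pi_e\,\nabla_eh\,\nabla_eg=0\qquad\text{for every $g$ vanishing on }\mathcal I. \tag{3}
$$

It is the *harmonic extension* of $f\in\mathbb R^{\mathcal P}$ if moreover $h=f$ on $\mathcal P$ and $h=0$ on $\mathcal B$.

For a perturbation $b\in\mathbb R^E$, let $\dot\mu$ be the derivative of $\mu(\rho\exp(tb))$ at $t=0$. Its Fisher information is $F(b)=\sum_{i\in\mathcal P}\dot\mu_i^2/\mu_i$.

**Proposition 2.3.** The map $\rho\mapsto\mu(\rho)$ is smooth. Every $f\in\mathbb R^{\mathcal P}$ has a unique harmonic extension $h$. It satisfies $\|h\|_\infty\le\|f\|_\infty$ and

$$
\sum_{i\in\mathcal P}\dot\mu_if_i=-\sum_e\pi_e\,b_e\,\nabla_eh. \tag{4}
$$

The proof is in Appendix A. By (4), the influence of a layer is governed by how much a harmonic function can vary across it.

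## 3 The weight of a layer

On a layered graph, the variation of a harmonic function obeys an exact identity (Section 3.1). The stability bound follows from it (Section 3.2), and we apply this bound to the rescaling of hidden units (Section 3.3).

### 3.1 An energy identity

**Proposition 3.1.** On a layered relevance graph, the harmonic extension $h$ of $f$ satisfies

$$
\sum_e(2\ell_e-1)\,\pi_e\,(\nabla_eh)^2=\sum_{i\in\mathcal P}\mu_if_i^2-h_o^2. \tag{5}
$$

The proof is in Appendix B.1. The layers share a single energy budget, and variation in layer $\ell$ costs $2\ell-1$ times as much as in the first layer.

### 3.2 The sharp stability bound

For $\beta\in[0,\infty)^L$, set

$$
A(\beta)=\sum_{\ell=1}^L\frac{\beta_\ell^2}{2\ell-1},\qquad H_L=1+\frac13+\dots+\frac1{2L-1}=\frac12\log L+O(1).
$$

**Theorem 3.2.** Consider layered relevance graphs of depth $L$.

(i) For every perturbation $b$,

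$$
F(b)\le\sum_e\frac{\pi_e\,b_e^2}{2\ell_e-1}.
$$

If two references on the same graph satisfy $|\log(\rho'_e/\rho_e)|\le\beta_{\ell_e}$ for every edge, their maps satisfy

$$
\|\mu'-\mu\|_1\le2\,\bigl\|\sqrt{\mu'}-\sqrt\mu\bigr\|_2\le\sqrt{A(\beta)}. \tag{6}
$$

(ii) Suppose that $\beta_\ell/(2\ell-1)$ is positive and strictly decreasing, as it is for a positive constant $\beta$. Then there are a graph without bias nodes and a perturbation with $|b_e|=\beta_{\ell_e}$ such that

$$
F(b)=A(\beta),\qquad\|\dot\mu\|_1\ge\sqrt{A(\beta)/3}.
$$

In particular, the optimal Lipschitz constant of $\log\rho\mapsto2\sqrt\mu$, from $\ell^\infty$ to $\ell^2$, is exactly $\sqrt{H_L}$.

(iii) For $1\le k\le L/2$, there are a graph and a perturbation supported on layer $k$ alone, with $\|b\|_\infty\le1$, such that $\|\dot\mu\|_1\ge1/(24\sqrt k)$.

(iv) For LRP, with kernel $K_{u,v}=\rho_{u,v}/\sum_r\rho_{r,v}$, inequality (6) and the existence statement of (ii) hold for every $\beta$, with $\sum_\ell\beta_\ell^2$ in place of $A(\beta)$.

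The proof is in Appendix B.2. Parts (i) and (iii) show that layer $k$ on its own has worst-case influence of order $k^{-1/2}$, however many layers lie above it. Parallel chains would give $1/L$.

Parallel chains already fail to be extremal at depth $2$. Take four pixels $(\varepsilon_1,\varepsilon_2)\in\{\pm1\}^2$, each feeding the hidden node $\varepsilon_2$. Let $\rho$ be the unit flow that gives a pixel mass $1/3$ if $\varepsilon_1=\varepsilon_2$, and $1/6$ otherwise. Perturbing layer $\ell$ by $\varepsilon_\ell$ gives $\dot\mu_i/\mu_i=\varepsilon_1+\varepsilon_2/3$, so $F=4/3=H_2$. On parallel chains, $F\le1$.

VGG-16, read as in Gibaru and Nyiri (2026), is layered of depth $21$, pooling included. The constant in (6) is then $\sqrt{H_{21}}\approx1.58$, against $\sqrt{21}\approx4.58$ for LRP. The first block accounts for $61\%$ of $H_{21}$, and the three dense layers for $3\%$. These are weights in an upper bound, and they are consistent with the observed dominance of the lower layers.

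### 3.3 Application: rescaling the hidden units

Multiply the incoming weights of each hidden ReLU unit $v$ by $c_v>0$, and its outgoing weights by $1/c_v$. The network function and the LRP$_{z^+}$ map are unchanged, but $z^+_{u,v}$ is multiplied by $c_v$. We call $\max_v|\log c_v|$ the *size* of the rescaling.

**Corollary 3.3.** On a layered ReLU network of depth $L$, a rescaling of size $\beta$ moves the normalized Sinkhorn map of $z^+$ by at most $\beta\sqrt{H_L}$ in $\ell^1$. For $L=2^n$ with $n\ge1$, there are such a network with $L$ pixels and a rescaling of size $\beta$ for which

$$
\sum_i\sqrt{\mu_i\mu_i'}=\Bigl(\frac{1+\operatorname{sech}(\beta/2)}2\Bigr)^{n/2}.
$$

The proof is in Appendix B.3. As $L\to\infty$, the critical size is therefore $1/\sqrt{\log L}$. If $\beta\sqrt{\log L}\to0$, every map is asymptotically invariant. If $\beta\sqrt{\log L}\to\infty$, two representations of the same function can have maps whose $\ell^1$ distance tends to $2$.

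## 4 Skip connections

Identity (5) uses the fact that every edge raises the rank by the same amount. This section shows that the bound $\sqrt{\log L}$ itself fails once an edge may skip a layer.

Let $\Lambda(L,S)$ be the supremum of

$$
\frac{\|\mu(\rho')-\mu(\rho)\|_1}{\|\log(\rho'/\rho)\|_\infty}
$$

over all graphs of depth $L$ and span at most $S$, and all pairs of distinct references on them. By integration along $\rho\exp(tb)$, it is also the supremum of $\|\dot\mu\|_1$ over $\|b\|_\infty\le1$. Theorem 3.2 gives $\sqrt{H_L/3}\le\Lambda(L,1)\le\sqrt{H_L}$.

**Theorem 4.1.** There is an absolute constant $c>0$ such that, for $2\le S\le L$,

$$
c\,\sqrt S\,\log\frac{2L}S\ \le\ \Lambda(L,S)\ \le\ \sqrt S\,\Bigl(\frac52+\log\Bigl(1+\frac LS\Bigr)\Bigr).
$$

For every $S$, the corresponding constant of LRP lies between $\sqrt{L/3}$ and $\sqrt L$.

The proof is in Appendix C. Skipping a single layer is enough to square the order of the constant. With unrestricted skip connections, SRP loses its worst-case advantage over LRP.

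The two factors in the lower bound have different origins. The logarithm counts the scales of depth, which add up linearly here and in squares in Theorem 3.2. The factor $\sqrt S$ comes from a path of short edges on which $h$ oscillates $\sqrt S$ times, each turn being balanced by a path of long edges. The count recalls the order $\sqrt S$ of the number of collisions between balls of mass ratio $S$ in the billiard of Galperin (2003).

## 5 Replacing the top layers

Changing the class, or drawing the top weights afresh, changes the support of $z^+$. The log-ratio of the references is then infinite, and Theorem 3.2 does not apply. This section gives a bound that compares the two flows directly.

Let two layered relevance graphs, of depths greater than $m\ge1$, have the same edges and references in layers $1,\dots,m$. These layers form their common *body*, and the remaining layers form their *heads*. Assume that bias nodes feed both heads or neither. Let $U$ be the set of hidden nodes of rank $m$, together with one extra node that merges the bias nodes feeding the head, if there are any.

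**Theorem 5.1.** Let $r\ge1$, and suppose that each head satisfies the following:

- it has at most $k$ layers and at most $N$ edges;
- all its references are at most $\exp(r)$;
- every $u\in U$ is joined to the output by a path whose references are at least $\exp(-r)$.

Put $R=2k(r+\log N)$.

(i) If there are no bias nodes, $\|\mu'-\mu\|_1\le2R/m$.

(ii) In general, $\|\mu'-\mu\|_1\le(3R+k\log m)/m$.

(iii) With $k$, $N$ and $r$ bounded, the orders $1/m$ and $\log m/m$ are attained in the respective cases. Under the hypotheses of (i), the two LRP maps can remain at distance $2\tanh r$ for every $m$.

The proof is in Appendix D. The heads need not share an edge, and the body is arbitrary. For two classes explained with the same mass $y$, one may take the last two layers as the head, provided that the same units of rank $L-2$ reach both outputs and the condition on the biases holds.

LRP loses the class when the body mixes the relevance of different units. SRP loses it even on a body made of disjoint chains. The statement is asymptotic in $m$, and its constants are too large to be informative at the depth of VGG-16.

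## 6 Conclusion

On a layered network, layer $\ell$ has weight $1/(2\ell-1)$ in the squared sensitivity of the Sinkhorn map. This gives the exact Hellinger Lipschitz constant $\sqrt{H_L}$, and the threshold $1/\sqrt{\log L}$ for function-preserving rescalings. Skip connections of span $S$ raise the $\ell^1$ constant to the order $\sqrt S\log(2L/S)$. A bounded head on a deep body has vanishing influence, whatever the body computes.

These are worst-case results for non-negative references, and two questions remain. The first concerns the signed variant SRP$_\lambda$, whose reference depends on the class in every layer and is not covered by Theorem 5.1. The second is how close trained networks come to the bounds. Formula (4) makes this measurable, with one Laplacian solve for each test function $f$.

## Appendix A. Proofs for Section 2: Sinkhorn flows and their perturbations

### A.1 Proof of Proposition 2.3

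Every node is joined to an input, so the form $g\mapsto\sum_e\pi_e(\nabla_eg)^2$ is positive definite on the functions vanishing on $\mathcal I$. This gives the existence and uniqueness of $h$. At each non-input node, $h$ is the $\pi$-weighted mean of its values at the neighbours. The maximum principle then gives $\|h\|_\infty\le\|f\|_\infty$.

The condition that (2) be a unit flow consists of one equation per non-input node. Its Jacobian with respect to $\nu$ is the matrix of the same form. By the implicit function theorem and uniqueness, $\nu$ and $\pi$ are smooth in $\rho$.

Differentiating (2) gives $\dot\pi=\pi(b+\nabla\dot\nu)$. This flow is conservative of mass $0$, and $\dot\nu$ vanishes on $\mathcal I$. By (1) and then (3),

$$
-\sum_{i\in\mathcal P}\dot\mu_if_i=\sum_e\dot\pi_e\nabla_eh=\sum_e\pi_eb_e\nabla_eh.\qquad\blacksquare
$$

All our lower bounds on $\dot\mu$ use (4) in the same way. We construct a positive unit flow $\pi$ and a harmonic function $h$, and take $\rho=\pi$. The depth can then be increased freely, by adding above $o$ a chain of flow $1$ on which $h$ is constant.

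## Appendix B. Proofs for Section 3: The weight of a layer

### B.1 Proof of Proposition 3.1

The function $g=\ell h$ vanishes on the pixels because $\ell$ does, and on the bias nodes because $h$ does. Since $\nabla_e\ell=1$,

$$
2\,\nabla_eh\,\nabla_eg=2\,\nabla_eh\,(\bar\ell_e\nabla_eh+\bar h_e)=(2\ell_e-1)(\nabla_eh)^2+\nabla_e(h^2).
$$

Multiply by $\pi_e$ and sum over the edges. The left side vanishes by (3). By (1), applied to $\pi$ and $h^2$, the last term sums to $h_o^2-\sum_{i\in\mathcal P}\mu_if_i^2$. $\blacksquare$

### B.2 Proof of Theorem 3.2

**(i)** Take $f_i=\dot\mu_i/\mu_i$, so that $\sum\dot\mu_if_i=\sum\mu_if_i^2=F(b)$. By (4), the Cauchy–Schwarz inequality and (5),

$$
F(b)\le\Bigl(\sum_e\frac{\pi_eb_e^2}{2\ell_e-1}\Bigr)^{1/2}F(b)^{1/2}.
$$

This proves the first claim.

Now take $b=\log(\rho'/\rho)$. Each layer carries mass at most $1$, so $F(b)\le A(\beta)$ at every reference $\rho\exp(tb)$. The curve $t\mapsto2\sqrt{\mu(\rho\exp(tb))}$ has Euclidean speed $\sqrt{F(b)}$, and integrating over $[0,1]$ gives the second inequality of (6). The first follows from Cauchy–Schwarz, since $\|\sqrt{\mu'}+\sqrt\mu\|_2\le2$.

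**(ii)** Put $a_\ell=\beta_\ell/(2\ell-1)$. Let $\varepsilon_L$ be a uniform sign, and let $\varepsilon_\ell=\xi_\ell\,\varepsilon_{\ell+1}$ for $\ell<L$. The signs $\xi_\ell$ are independent of each other and of $\varepsilon_L$, with

$$
\mathbb E\,\xi_\ell=a_{\ell+1}/a_\ell\in(0,1).
$$

This is a coin-turning chain in the sense of Engländer and Volkov (2018).

The nodes of rank $\ell$ are the words $(\varepsilon_{\ell+1},\dots,\varepsilon_L)$, and $o$ is the empty word. The edge of layer $\ell$ from $(\varepsilon_\ell,\dots,\varepsilon_L)$ to $(\varepsilon_{\ell+1},\dots,\varepsilon_L)$ carries the probability of the longer word. This defines a positive unit flow on a binary tree.

Define $h$ on the nodes of rank $\ell$ by $h=\sum_{j>\ell}a_j\varepsilon_j$. Then $\nabla h=-a_\ell\varepsilon_\ell$ on layer $\ell$. The function $h$ is harmonic because

$$
\mathbb E[a_\ell\varepsilon_\ell\mid\varepsilon_{\ell+1},\dots,\varepsilon_L]=a_{\ell+1}\varepsilon_{\ell+1},\qquad\mathbb E\,\varepsilon_L=0.
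$$

Let $f=h|_{\mathcal P}$, and take $b=\beta_\ell\varepsilon_\ell$ on layer $\ell$. By (4) and (5),

$$
\sum_i\dot\mu_if_i=\sum_\ell\beta_\ell a_\ell=A(\beta),\qquad\sum_i\mu_if_i^2=\sum_\ell(2\ell-1)a_\ell^2=A(\beta).
$$

Hence $\sum_i\mu_i(\dot\mu_i/\mu_i-f_i)^2=F(b)-A(\beta)$, which is at most $0$ by (i). Therefore $F(b)=A(\beta)$ and $\dot\mu_i=\mu_if_i$.

For $j_1\le j_2\le j_3\le j_4$, the independence of the $\xi_\ell$ gives

$$
\mathbb E[\varepsilon_{j_1}\varepsilon_{j_2}\varepsilon_{j_3}\varepsilon_{j_4}]=\mathbb E[\varepsilon_{j_1}\varepsilon_{j_2}]\,\mathbb E[\varepsilon_{j_3}\varepsilon_{j_4}].
$$

All pair correlations are non-negative, so each fourth moment is at most the sum over its three pairings. Thus $\mathbb Ef^4\le3(\mathbb Ef^2)^2$. By Hölder's inequality,

$$
\|\dot\mu\|_1=\mathbb E|f|\ge(\mathbb Ef^2)^{3/2}(\mathbb Ef^4)^{-1/2}\ge\sqrt{A(\beta)/3}.
$$

**(iii)** For $k=1$, use the tree of depth $1$ from (ii). Let $k\ge2$, and set $n=4\lceil\sqrt k\rceil$, $\theta=2\pi/n$ and $\gamma=\cos\theta\ge1/\sqrt2$.

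Take nodes $(j,x)$ of rank $j$, for $0\le j<2k$ and $x\in\mathbb Z/n$, and give $o$ the rank $2k$. Layer $k$ has the edges $(k-1,x\pm1)\to(k,x)$, of flow $1/(2n)$. Every other layer $j<2k$ has the edges $(j-1,x)\to(j,x)$, and layer $2k$ has the edges $(2k-1,x)\to o$. All of these have flow $1/n$.

Set $h_o=0$ and $h_{(j,x)}=s_j\cos(\theta x)$, where

$$
s_j=\frac{2k-j}k\quad(j\ge k),\qquad s_j=\gamma+(k-j)d\quad(j<k),\qquad d=\frac{1/k+\sin^2\theta}{\gamma}.
$$

Harmonicity at rank $k$ reads $s_k-\gamma s_{k-1}=-1/k$, and at rank $k-1$ it reads $\gamma s_k-s_{k-1}=-d$. Both identities hold. At the other hidden ranks $s$ is locally affine, and at $o$ the cosines sum to zero. So $h$ is harmonic.

Since $\theta^2\le\pi^2/(4k)$, we have $kd\le\sqrt2\,(1+\pi^2/4)<5$. Hence $|h|\le s_0\le6$ on the pixels. Using $s_{k-1}\ge1$,

$$
\sum_{\ell_e=k}\pi_e|\nabla_eh|\ge\frac1{2n}\sum_x\bigl|h_{(k-1,x+1)}-h_{(k-1,x-1)}\bigr|\ge\frac{\sin\theta}n\sum_x|\sin\theta x|\ge\frac{\sin\theta}2\ge\frac2n\ge\frac1{4\sqrt k}.
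$$

Apply (4) with $b=-\operatorname{sign}\nabla h$ on layer $k$ and $b=0$ elsewhere.

**(iv)** The LRP relevance of a pixel is the probability that the backward chain of kernel $K$, started at $o$, ends there. The logarithmic derivative of the probability of a path $p$ is

$$
\sum_{(u,v)\in p}\Bigl(b_{u,v}-\sum_rK_{r,v}b_{r,v}\Bigr).
$$

Its terms are martingale differences, with conditional variances at most $\beta_{\ell_v}^2$. The ratio $\dot\mu_i/\mu_i$ is its conditional expectation given the endpoint $i$. Hence $F(b)\le\sum\beta_\ell^2$, and we integrate as in (i).

On the tree of (ii) with independent uniform signs, the perturbation $b=\beta_\ell\varepsilon_\ell$ gives $\dot\mu_i/\mu_i=\sum\beta_\ell\varepsilon_\ell$. So equality holds, and the same fourth-moment bound applies. $\blacksquare$

### B.3 Proof of Corollary 3.3

A rescaling preserves the support of $z^+$ and the value $x_o$, so the upper bound is (6).

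For the example, the nodes of rank $\ell$ are the families of signs $(\varepsilon_k)$ indexed by the $k\in\{1,\dots,n\}$ with $2^k>\ell$. Each node feeds its restriction at the next rank. All weights and pixel values equal $1$. The reference is then constant on each layer, and $\mu$ is uniform by symmetry.

Rescale each node of rank $\ell\in[2^{k-1},2^k)$ by $\exp(\beta\varepsilon_k)$. Put $p(\varepsilon)=\exp(\beta\varepsilon/2)/(2\cosh(\beta/2))$. Let $\pi'$ give each edge the product of $p(\varepsilon_k)$ over the signs of its tail. This is a unit flow.

On the path from a pixel to $o$, the sign $\varepsilon_k$ occurs in $2^k$ tails and in $2^{k-1}$ rescaling factors. The product of $\pi'_e/\rho'_e$ along the path is therefore a constant times

$$
\prod_kp(\varepsilon_k)^{2^k}\exp(-2^{k-1}\beta\varepsilon_k),
$$

which does not depend on the pixel. So the sum of $\log(\pi'_e/\rho'_e)$ from a pixel to a node $v$ depends only on $v$, and $\pi'$ has the form (2). Hence $\mu'=p^{\otimes n}$. The affinity of product measures factorizes, as in Kakutani (1948), and

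$$
\Bigl(\sum_{\varepsilon=\pm1}\sqrt{p(\varepsilon)/2}\Bigr)^2=\frac{1+\operatorname{sech}(\beta/2)}2.\qquad\blacksquare
$$

## Appendix C. Proofs for Section 4: Skip connections

The statement on LRP follows from the proof of Theorem 3.2(iv), since a path has at most $L$ edges.

### C.1 Proof of the upper bound in Theorem 4.1

We use a weighted Caccioppoli estimate. Let $\|f\|_\infty\le1$, so that $|h|\le1$. Let $g=0$ on $\mathcal P$ and $g=S+\ell$ elsewhere. Then $gh$ vanishes on $\mathcal I$, and (3) gives

$$
Q:=\sum_e\pi_e\bar g_e(\nabla_eh)^2=-\sum_e\pi_e\bar h_e\,\nabla_eg\,\nabla_eh\le\sqrt Q\,\Bigl(\sum_e\pi_e\frac{(\nabla_eg)^2}{\bar g_e}\Bigr)^{1/2}.
$$

A second application of Cauchy–Schwarz gives

$$
\Bigl(\sum_e\pi_e|\nabla_eh|\Bigr)^2\le\Bigl(\sum_e\pi_e\frac{(\nabla_eg)^2}{\bar g_e}\Bigr)\Bigl(\sum_e\frac{\pi_e}{\bar g_e}\Bigr).
$$

Each factor is the expectation of a sum along a random path. An edge $(u,v)$ leaving a pixel has $(\nabla g)^2/\bar g=2g_v\le4S$ and $1/\bar g\le1$. Any other edge has $1\le\nabla g\le S$ and $\nabla g/\bar g\le\nabla\log g$. Along a path, these increments of $\log g$ add up to at most $\lambda=\log(1+L/S)$.

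The two factors are therefore at most $S(4+\lambda)$ and $1+\lambda$. By (4), for $\|b\|_\infty\le1$,

$$
\|\dot\mu\|_1\le\sqrt{S(4+\lambda)(1+\lambda)}\le\sqrt S\,(5/2+\lambda).\qquad\blacksquare
$$

### C.2 Proof of the lower bound in Theorem 4.1

By (4) with $b=-\operatorname{sign}\nabla h$, it suffices to construct a positive unit flow and a harmonic function with $|h|\le1$ on the pixels and $\sum\pi_e|\nabla_eh|$ large. We build them downward from $o$.

Call $h_u-h_v$ the *slope* of the edge $(u,v)$. Harmonicity at a node says that the sum of flow times slope is the same below and above it. A *segment* is a descending path with constant flow and slope, whose interior nodes are new. A segment descending $t$ ranks is *short* if it has $t$ edges. It is *long* if it has $\lceil t/S\rceil$ edges, each of span at most $S$. Put $J=\lfloor\sqrt S\rfloor$ and $\eta=1/64$.

**One block.** Let $v$ be a leaf of the graph built so far, with $|h_v|<1$, whose outgoing edge has flow $p$ and slope $s$. At the start, take $v=o$, $h_o=0$, $p=1$ and $s=0$. Set

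$$
D=1-|h_v|,\qquad\delta=\eta D/200.
$$

Let $n$ be a positive multiple of $S$ such that

$$
n|s|/S\le2\delta. \tag{7}
$$

We describe the block for $h_v\ge0$; otherwise we apply the construction to $-h$. The block has four parts, each taking flow $p/4$ at $v$. All its leaves are distinct and lie $3n$ ranks below $v$.

(a) *The zigzag* is a path $v=z_0,z_1,\dots,z_{3n}$ of edges of span $1$. Put $t_j=n+j\lfloor n/J\rfloor\le2n$ for $0\le j\le J$. Let $h(z_{t_j})$ equal $h_v$ for even $j$ and $h_v+\delta$ for odd $j$. Let $h$ be affine between these nodes, and constant before $t_0$ and after $t_J$. Let $\kappa_j$ be the slope below $z_{t_j}$ minus the slope above it. Since $\lfloor n/J\rfloor\ge n/(2J)$, we have $|\kappa_j|\le4J\delta/n$.

(b) *The supports* are $J+1$ paths, each of flow $p/(4(J+1))$. Support $j$ begins with a long segment from $v$ to $z_{t_j}$. Its slope $s_j$ is fixed by its ends, and $0\le s_j\le S\delta/n$. The support continues from $z_{t_j}$ to a leaf by a long segment of slope $s_j-(J+1)\kappa_j$, which makes $h$ harmonic at $z_{t_j}$. This slope is at most $9S\delta/n$ in absolute value, and the segment has at most $2n/S$ edges.

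(c) *The inward path* is a short segment of slope $-\eta D/(3n)$.

(d) *The balancing path* is a long segment of slope $4s-\bar s+\eta D/(3n)$, where $\bar s$ is the mean of the $s_j$. This makes $h$ harmonic at $v$.

The flow is conservative, and $h$ is harmonic, at every node of the block except its leaves.

Let $\Delta=h_{\mathrm{leaf}}-h_v$, and recall that $\eta D=200\delta$. In part (a) we have $|\Delta|\le\delta$, in part (b) $|\Delta|\le19\delta$, and in part (c) $\Delta=-200\delta$. Part (d) has $3n/S$ edges, so by (7) and $S\ge2$,

$$
|\Delta|\le24\delta+3\delta+200\delta/S\le127\delta.
$$

Choose a leaf with probability proportional to its flow. Then

$$
|\Delta|\le\eta D,\qquad\mathbb E\Delta\le\frac{1+19-200+127}4\,\delta\le-\frac{\eta D}{16}. \tag{8}
$$

**Iteration.** Each leaf has $D'\ge D/2$, hence $\delta'\ge\delta/2$, and its slope satisfies $|s'|\le200S\delta/n$. So (7) holds at that leaf with $n'=n/200$. We can therefore build $T$ generations of blocks, with $n=200^{T-1}S,\dots,200S,S$. The last leaves are the pixels, and $|h|<1$ there. The total depth is at most $4S\cdot200^{T-1}$.

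**The amplitudes do not decay.** Follow a random leaf from each generation to the next. Let $D_j$ be the value of $D$ at the root of the $j$-th block visited, so that $D_1=1$.

If $|h_v|\ge\eta$, the values at the leaves stay on the same side of $0$ as $h_v$. By (8), $D'=D(1+X)$ with $|X|\le\eta$ and $\mathbb EX\ge\eta/16$. Since $1/(1+X)\le1-X+2\eta^2$,

$$
\mathbb E[1/D']\le(1-2^{-11})/D.
$$

If $|h_v|<\eta$, then $1/D'\le2$. Together these give

$$
\mathbb E[1/D_{j+1}]\le(1-2^{-11})\,\mathbb E[1/D_j]+2.
$$

By induction $\mathbb E[1/D_j]\le2^{12}$, and Jensen's inequality gives $\mathbb ED_j\ge2^{-12}$.

**Conclusion.** The zigzag of a block contributes $pJ\delta/4$ to $\sum\pi_e|\nabla_eh|$, and $p$ is the probability of visiting that block. Hence

$$
\sum_e\pi_e|\nabla_eh|\ge\frac{\eta J}{800}\sum_{j=1}^T\mathbb ED_j\ge c_1\sqrt S\,T
$$

for an absolute constant $c_1>0$.

If $L\ge4S$, take $T=1+\lfloor\log_{200}(L/(4S))\rfloor$ and complete the depth by a chain.

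If $L<4S$, a bound $c\sqrt S$ suffices, and $\Lambda(L,S)$ is non-decreasing in $S$. For $L\ge8$, use the construction with span $\lfloor L/4\rfloor\ge\max(2,S/8)$. For $L<8$, use $\Lambda(L,1)\ge1/\sqrt3$. $\blacksquare$

## Appendix D. Proofs for Section 5: Replacing the top layers

### D.1 Proof of Theorem 5.1(i) and (ii)

Let $q_u$ and $q'_u$ be the outflows at $u\in U$ of the two Sinkhorn flows. Both $q$ and $q'$ are probability vectors, and $|U|\le N$. Put $\omega=\nu'-\nu$ on the body and on $U$, and let $\omega_o$ be the difference of the two output potentials. On the edges of the body, put $d=\pi'-\pi$. By (2),

$$
d_e=\pi'_e\bigl(1-\exp(-\nabla_e\omega)\bigr)\le\pi'_e\nabla_e\omega, \tag{9}
$$

and $d_e$ has the sign of $\nabla_e\omega$.

**The body.** Let $g=(m-\ell)\mathbf 1_{\{\omega>0\}}$. We claim that every edge $e=(u,v)$ of the body satisfies

$$
\pi'_e\nabla_e(\omega^+)+d_e\nabla_eg\ \ge\ m\,d_e^+\,\mathbf 1_{\{u\in\mathcal P\}}. \tag{10}
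$$

There are four cases. Recall that $\omega_u=0$ if $u$ is a pixel.

- If $\omega_u,\omega_v\le0$, the left side is $0$, and $d_e\le0$ when $u$ is a pixel.
- If $\omega_u,\omega_v>0$, the left side is $\pi'_e\nabla_e\omega-d_e$, which is non-negative by (9).
- If $\omega_u\le0<\omega_v$, then $d_e>0$ and the left side is $\pi'_e\omega_v+(m-\ell_v)d_e\ge0$. When $u$ is a pixel, $\ell_v=1$ and $\pi'_e\omega_v\ge d_e$ by (9), so it is at least $md_e$.
- If $\omega_v\le0<\omega_u$, then $d_e<0$ and the left side is $-\pi'_e\omega_u+(m-\ell_u)|d_e|\ge\pi'_e\nabla_e\omega-d_e\ge0$.

Sum (10) over the body and sum by parts. The function $g$ vanishes at the inputs and at rank $m$, so its term disappears. Together with the symmetric inequality, this gives

$$
m\sum_{i\in\mathcal P}(\mu'_i-\mu_i)^+\le\sum_{u\in U}q'_u\omega_u^+,\qquad m\sum_{i\in\mathcal P}(\mu_i-\mu'_i)^+\le\sum_{u\in U}q_u\omega_u^-. \tag{11}
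$$

Moreover, $-d_e\nabla_e\mathbf 1_{\{\omega<0\}}$ is non-negative on every edge of the body, and equals $d_e^-$ on the edges leaving a pixel. Summing by parts again,

$$
\sum_{i\in\mathcal P}(\mu_i-\mu'_i)^+\le\sum_{u\in U:\ \omega_u<0}(q_u-q'_u)\le\sum_{u\in U:\ \omega_u\ge0}q'_u. \tag{12}
$$

**The heads.** The difference $\nu_o-\nu_u$ is the sum of $\log(\pi_e/\rho_e)$ along any path from $u$ to $o$. Since $\pi_e\le1$, the path given by the hypothesis yields $\nu_o-\nu_u\le kr$.

Next, decompose the flow of the head into paths. Those starting at $u$ have total mass $q_u$. Those using an edge with $\pi_e<q_u/N$ have total mass less than $q_u$. So some path from $u$ has $\pi_e\ge q_u/N$ on all its edges, and

$$
\nu_o-\nu_u\ge-k\bigl(r+\log(N/q_u)\bigr).
$$

The same bounds hold in the other head. Subtracting them,

$$
-2kr-k\log(N/q_u)\le\omega_u-\omega_o\le2kr+k\log(N/q'_u). \tag{13}
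$$

The entropies of $q$ and $q'$ are at most $\log N$, so

$$
\sum_uq'_u(\omega_u-\omega_o)^+\le R,\qquad\sum_uq_u(\omega_u-\omega_o)^-\le R. \tag{14}
$$

**Conclusion.** By symmetry, assume $\omega_o\le0$. Then $\omega_u^+\le(\omega_u-\omega_o)^+$, so (11) and (14) give $\sum(\mu'_i-\mu_i)^+\le R/m$. Without bias nodes, $\mu$ and $\mu'$ both have mass $1$, and (i) follows.

For (ii), it remains to bound $\sum(\mu_i-\mu'_i)^+$. If $|\omega_o|\le R+k\log m$, then (11) and (14) bound it by $(2R+k\log m)/m$. Otherwise, (13) forces $q'_u<1/(Nm)$ whenever $\omega_u\ge0$, and (12) bounds it by $1/m\le R/m$. $\blacksquare$

### D.2 Proof of Theorem 5.1(iii)

Without bias nodes, let the body consist of two disjoint chains of $m$ edges, all of reference $1$. Join them to $o$ with references $(\exp(r),\exp(-r))$ in one graph and $(\exp(-r),\exp(r))$ in the other. By (2), the Sinkhorn flows of the two chains are proportional to $\exp(\pm r/(m+1))$. Hence

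$$
\|\mu'-\mu\|_1=2\tanh\frac r{m+1}.
$$

The LRP flows are proportional to $\exp(\pm r)$, which gives the distance $2\tanh r$.

With bias nodes, let the body be a single chain of $m$ edges whose references have product $1/a$. Both heads continue it to $o$ by two edges. They also contain a separate branch from a bias node to $o$, with one edge in the first head and two edges in the second. All references in the heads equal $1$. By (2), the relevances of the single pixel satisfy

$$
a\,\mu^{m+2}=1-\mu,\qquad a\,(\mu')^{m+2}=(1-\mu')^2.
$$

Put $\delta=\log m/(2m)$ and choose $a$ so that $\mu=1-\delta$. Then

$$
a(1-2\delta)^{m+2}=\delta\Bigl(\frac{1-2\delta}{1-\delta}\Bigr)^{m+2}=(1+o(1))\,\frac\delta{\sqrt m},
$$

which exceeds $4\delta^2$ for large $m$. The function $x\mapsto ax^{m+2}-(1-x)^2$ is increasing on $[0,1]$, so $\mu'<1-2\delta$. Hence $\mu-\mu'>\log m/(2m)$. $\blacksquare$
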